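# Asymptotic normality in inverse regression with convolution-type operators: a proof by counting design points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the pointwise central limit theorem of Bissantz and Birke for Fourier estimators in inverse regression on $\mathbb R^d$. The setting is theirs: an ordinary smooth convolution function, a band-limited kernel, i.i.d. errors with finite variance, and an expanding grid whose spacing is small compared with the bandwidth. The proof does not evaluate the variance of the estimator. It shows that a growing number of weights are comparable to the largest one, which is all that asymptotic normality requires. Separately, we derive the limiting variance under a local integrability condition and, for $d=1$ with a consistent pilot estimator, the consistency of the residual bootstrap.

**Keywords:** Bootstrap, Central limit theorem, Deconvolution, Inverse problems.

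## 1 Introduction

Let $G_n=\{-n,\dots,n\}^d$ and consider the inverse regression model

$$Y_{\mathbf r}=g(\mathbf z_{\mathbf r})+\epsilon_{\mathbf r},\qquad g=\Psi*\theta,\qquad \mathbf z_{\mathbf r}=\frac{\mathbf r}{na_n},\qquad \mathbf r\in G_n. \tag{1}$$

The function $\Psi$ is known, the signal $\theta$ is unknown, and $a_n\to0$. The errors are independent with a common distribution of mean $0$ and variance $\sigma^2\in(0,\infty)$. Bissantz and Birke (2008, Theorem 1) showed that the Fourier estimators of $\theta$ and its derivatives are pointwise asymptotically normal when $\Psi$ is ordinary smooth.

These estimators are weighted sums of the observations, so the task is to show that each weight is negligible against the Euclidean norm of all the weights. Bissantz and Birke do this by finding the asymptotics of that norm. They replace the sum of squared weights by an integral over a growing cube, extend the integral to $\mathbb R^d$, apply Parseval's identity and pass to the limit. The integrand changes with $n$, so the first two steps need discretisation and tail estimates that are uniform in $n$. For a related additive estimator, Hildebrandt, Bissantz and Dette (2014) use cumulants and assume that the errors have moments of all orders.

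Our proof omits the whole variance calculation. After rescaling, the deconvolution kernel converges uniformly to a bounded continuous function that is not identically zero. Hence all rescaled weights are bounded, and those belonging to a small cube near the point of estimation are bounded away from zero. The number of design points in this cube tends to infinity, so no single weight can dominate. No sum is compared with an integral, and neither Parseval's identity nor any decay of the kernel is used.

The ingredients are classical. The negligibility criterion is that of Hájek and Šidák (1967); see also Eubank (1999). Convergence of the rescaled kernel is used by Fan (1991) in density deconvolution and by Proksch, Bissantz and Dette (2015) in model (1). The closest precedent for our lower bound is Fan's treatment of supersmooth density deconvolution, where the kernel is bounded from below on a fixed interval. What we add is the observation that such a local bound, together with a count of grid points, proves the theorem of Bissantz and Birke in full.

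Section 2 fixes the estimator and the assumptions. The central limit theorem is stated in Section 3, together with the limiting variance and confidence intervals, and Section 4 treats the bootstrap. The proofs are collected in the appendix. The proof of Theorem 1 comes first and depends on none of the other results.

## 2 Prerequisites: estimator, notation and assumptions

**Notation.** We write $\Phi_q(\omega)=\int e^{i\langle\omega,\mathbf t\rangle}q(\mathbf t)\,d\mathbf t$ for the Fourier transform of $q$, and $N=n^d$. A point $\mathbf x\in\mathbb R^d$ and a multi-index $\mathbf j=(j_1,\dots,j_d)$ are fixed throughout, with $j=j_1+\dots+j_d$ and $\omega^{\mathbf j}=\omega_1^{j_1}\cdots\omega_d^{j_d}$. Sums and maxima over $\mathbf r$ extend over $G_n$.

**The estimator.** For a kernel $k$ and a bandwidth $h=h_n>0$, put

$$K_n^{(\mathbf j)}(\mathbf u)=\frac1{(2\pi)^d}\int_{\mathbb R^d}(-i\omega)^{\mathbf j}e^{-i\langle\omega,\mathbf u\rangle}\frac{\Phi_k(\omega)}{\Phi_\Psi(\omega/h)}\,d\omega. \tag{2}$$

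The Fourier estimator of $\theta^{(\mathbf j)}(\mathbf x)$ is

$$\hat\theta_n^{(\mathbf j)}(\mathbf x)=\sum_{\mathbf r}w_{\mathbf r}Y_{\mathbf r},\qquad w_{\mathbf r}=\frac1{Nh^{j+d}a_n^d}\,K_n^{(\mathbf j)}\Big(\frac{\mathbf x-\mathbf z_{\mathbf r}}h\Big). \tag{3}$$

We set $S_n=(\sum_{\mathbf r}w_{\mathbf r}^2)^{1/2}$. The functions $\Psi$ and $k$ are real, so the weights are real. It is understood that the estimator exists, that is, that the integral (2) converges absolutely for large $n$. Under Assumption 2 below this is automatic if $\Phi_\Psi$ is continuous without zeros, but we do not exclude zeros.

**Assumptions.** The following are the standing assumptions of Bissantz and Birke on $\Psi$ and $k$.

**Assumption 1.** There are $\beta>0$ and $C\in\mathbb C\setminus\{0\}$ such that $\|\omega\|^\beta\Phi_\Psi(\omega)\to C$ as $\|\omega\|\to\infty$.

**Assumption 2.** The function $\Phi_k$ is symmetric, vanishes outside $[-1,1]^d$, satisfies $|\Phi_k|\le1$, and equals $1$ on $[-b,b]^d$ for some $b>0$.

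## 3 Asymptotic normality and confidence intervals

### 3.1 Asymptotic normality

The next statement is Theorem 1 of Bissantz and Birke (2008).

**Theorem 1.** *In model (1), let Assumptions 1 and 2 hold, and let $h\to0$, $a_n\to0$ and $Nh^da_n^d\to\infty$. Then*

$$T_n:=\frac{\hat\theta_n^{(\mathbf j)}(\mathbf x)-E\hat\theta_n^{(\mathbf j)}(\mathbf x)}{\sigma S_n}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

The proof also gives $\max_{\mathbf r}|w_{\mathbf r}|/S_n=O((Nh^da_n^d)^{-1/2})$, the same order as in the original argument.

### 3.2 Asymptotic confidence intervals

The number $S_n$ is known, so Theorem 1 can be applied as it stands. Let $\hat\sigma$ be a consistent estimator of $\sigma$, and let $u_{1-\alpha/2}$ be the standard normal quantile. By Slutsky's lemma, the interval

$$\hat\theta_n^{(\mathbf j)}(\mathbf x)\pm u_{1-\alpha/2}\,\hat\sigma S_n$$

covers $E\hat\theta_n^{(\mathbf j)}(\mathbf x)$ with probability tending to $1-\alpha$. The same holds for $\theta^{(\mathbf j)}(\mathbf x)$ whenever the bias is $o(S_n)$. We do not study the bias here.

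The original proof yields the asymptotics of $S_n$ along the way. These can be recovered from the inequalities of Fatou and Bessel, still without any estimate of a discretisation error.

**Proposition 2.** *Under the conditions of Theorem 1, suppose that $\omega^{\mathbf j}/\Phi_\Psi(\omega)$ is locally square integrable, as is the case if $\Phi_\Psi$ is continuous without zeros. Then*

$$Nh^{2\beta+2j+d}a_n^d\,S_n^2\to V:=\frac1{(2\pi)^d|C|^2}\int_{\mathbb R^d}\omega^{2\mathbf j}\|\omega\|^{2\beta}|\Phi_k(\omega)|^2\,d\omega.$$

The factor $|C|^{-2}$ is missing from the constant printed in Bissantz and Birke (2008). This does not affect their Theorem 1.

## 4 The residual bootstrap

Let $d=1$, and let $\hat\theta_{\tilde h}$ be the estimator (3) with $j=0$ and a pilot bandwidth $\tilde h$. Its Fourier transform is

$$\Phi_{\hat\theta_{\tilde h}}(\omega)=\frac{\Phi_k(\tilde h\omega)\widehat\Phi_g(\omega)}{\Phi_\Psi(\omega)},\qquad\text{where}\quad \widehat\Phi_g(\omega)=\frac1{na_n}\sum_rY_re^{i\omega z_r}.$$

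Put $\hat g=\Psi*\hat\theta_{\tilde h}$. Centre the residuals $Y_r-\hat g(z_r)$ at their mean, and draw the $\epsilon_r^*$ from them with replacement. The bootstrap estimator is $\hat\theta_n^{(j)*}(x)=\sum_rw_r(\hat g(z_r)+\epsilon_r^*)$. We write $P_*$ and $E_*$ for probability and expectation given the data, and $F_0$ for the standard normal distribution function.

**Assumption 3.** The signal $\theta$ is continuous, the functions $\Psi$, $\Phi_\theta$ and $\Phi_{\hat\theta_{\tilde h}}$ are integrable, and

$$\int_{|\omega|>1}|\Phi_{\hat\theta_{\tilde h}}(\omega)-\Phi_\theta(\omega)|\,d\omega=o_P(1).$$

The conditions on $\Phi_\theta$ and on the pilot error follow from Assumptions 3.A and 4.A of Bissantz and Birke, which carry an additional weight $|\omega|^{s-1}$ with $s>1$. The conclusion below is that of their Theorem 5.

**Theorem 3.** *Let $d=1$, and let Assumption 3 and the conditions of Theorem 1 hold. Then*

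$$\sup_t\Big|P_*\Big(\frac{\hat\theta_n^{(j)*}(x)-E_*\hat\theta_n^{(j)*}(x)}{\sigma S_n}\le t\Big)-F_0(t)\Big|=o_P(1).$$

We deduce this from Theorem 1 by the coupling method of Bickel and Freedman (1981) and Freedman (1981), so that no second central limit theorem is needed.

## 5 Appendix: Proofs

### Proof of Theorem 1

Put $m=na_nh$, so that $m^d=Nh^da_n^d\to\infty$. Define

$$f_n(\omega)=(-i\omega)^{\mathbf j}\Phi_k(\omega)\frac{h^\beta}{\Phi_\Psi(\omega/h)},\qquad f(\omega)=(-i\omega)^{\mathbf j}\Phi_k(\omega)\frac{\|\omega\|^\beta}{C},$$

and let $L_n$ and $L$ be their inverse Fourier transforms. Then $L_n=h^\beta K_n^{(\mathbf j)}$, and

$$w_{\mathbf r}=m^{-d}h^{-\beta-j}L_n(\mathbf u_{\mathbf r}),\qquad \mathbf u_{\mathbf r}=(\mathbf x-\mathbf z_{\mathbf r})/h. \tag{4}$$

*Step 1: two bounds on the kernel.* Choose $R$ with $\|\eta\|^\beta|\Phi_\Psi(\eta)|\ge|C|/2$ for $\|\eta\|>R$. By Assumption 1, $f_n(\omega)\to f(\omega)$ for $\omega\ne0$, and $|f_n|\le2|f|$ outside the ball $\|\omega\|\le Rh$. On that ball,

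$$\int_{\|\omega\|\le Rh}|f_n(\omega)|\,d\omega\le h^{\beta+j+d}\int_{\|\eta\|\le R}\Big|\frac{\eta^{\mathbf j}}{\Phi_\Psi(\eta)}\Big|\,d\eta\to0.$$

The last integral is finite because (2) converges absolutely and $\Phi_k=1$ near the origin. Since $f$ is integrable, dominated convergence gives $\int|f_n-f|\to0$. Hence $L_n\to L$ uniformly.

The function $L$ is bounded and continuous. It is not identically zero, by the uniqueness theorem for Fourier transforms, since $f\ne0$ almost everywhere on $[-b,b]^d$. Thus there are constants $c,M>0$ and a closed axis-parallel cube $Q$, of side $\ell>0$, such that for all large $n$

$$|L_n|\le M\ \text{ on }\mathbb R^d,\qquad |L_n|\ge c\ \text{ on }Q. \tag{5}$$

*Step 2: counting.* We have $\mathbf u_{\mathbf r}\in Q$ exactly when $\mathbf z_{\mathbf r}\in\mathbf x-hQ$. This cube has side $\ell h$ and lies inside $[-1/a_n,1/a_n]^d$ for large $n$. The design has spacing $1/(na_n)$, so the cube contains at least $\lfloor\ell m\rfloor^d$ design points. By (4) and (5), the normalised weights $v_{\mathbf r}=w_{\mathbf r}/S_n$ are well defined for large $n$ and satisfy

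$$\max_{\mathbf r}|v_{\mathbf r}|=\frac{\max_{\mathbf r}|L_n(\mathbf u_{\mathbf r})|}{\big(\sum_{\mathbf r}L_n(\mathbf u_{\mathbf r})^2\big)^{1/2}}\le\frac{M}{c\,\lfloor\ell m\rfloor^{d/2}}\to0. \tag{6}$$

*Step 3: the normal limit.* We have $T_n=\sum_{\mathbf r}v_{\mathbf r}\epsilon_{\mathbf r}/\sigma$ with $\sum_{\mathbf r}v_{\mathbf r}^2=1$. Since $\epsilon_{\mathbf r}/\sigma$ has mean $0$ and variance $1$, its characteristic function near the origin is $\exp\{-t^2/2+t^2\rho(t)\}$, where $\rho(t)\to\rho(0)=0$ as $t\to0$. For fixed $t$ and large $n$, therefore,

$$Ee^{itT_n}=\exp\Big\{-\frac{t^2}2+t^2\sum_{\mathbf r}v_{\mathbf r}^2\rho(tv_{\mathbf r})\Big\}.$$

The sum has modulus at most $\max_{\mathbf r}|\rho(tv_{\mathbf r})|$, which tends to $0$ by (6). Lévy's continuity theorem completes the proof. $\square$

**Remarks.** (a) For $d=1$, the limit in Assumption 1 may be taken along $\omega\to+\infty$ only, which admits the exponential density. The limit at $-\infty$ is then $\bar C$, and the only change is to replace $C$ by $\bar C$ in $f(\omega)$ for $\omega<0$.

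(b) Steps 2 and 3 use only (5) and the proportionality of $w_{\mathbf r}$ to $L_n(\mathbf u_{\mathbf r})$. This allows Assumption 1 to be dropped when $\mathbf j=\mathbf 0$, $\Phi_k\ge0$, and $\Phi_\Psi$ is continuous and positive, for example for Gaussian $\Psi$. In that case (2) is the integral of $\cos\langle\omega,\mathbf u\rangle$ against a positive measure on $[-1,1]^d$. Hence $L_n=K_n^{(\mathbf 0)}/K_n^{(\mathbf 0)}(\mathbf 0)$ satisfies (5) with $M=1$, $c=\cos1$ and $Q=[-1/d,1/d]^d$.

### Proof of Proposition 2

By (4), the quantity in question is $V_n=m^{-d}\sum_{\mathbf r}L_n(\mathbf u_{\mathbf r})^2$, where $\mathbf u_{\mathbf r}=\mathbf x/h-\mathbf r/m$. By Plancherel's theorem, $V=(2\pi)^{-d}\int|f|^2=\int|L|^2$.

Let $\tilde L_n$ equal $L_n(\mathbf u_{\mathbf r})$ on the cell $\mathbf u_{\mathbf r}+[0,1/m)^d$, $\mathbf r\in G_n$, and $0$ elsewhere. The cells are disjoint and their diameters tend to $0$. They cover $h^{-1}(\mathbf x+[-1/a_n,1/a_n]^d)$, which eventually contains any given point. Since $L_n\to L$ uniformly and $L$ is continuous, $\tilde L_n\to L$ pointwise. Fatou's lemma gives

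$$\liminf V_n=\liminf\int|\tilde L_n|^2\ge V.$$

For $m\ge1$, the functions $(2\pi m)^{-d/2}e^{i\langle\omega,\mathbf u_{\mathbf r}\rangle}$ are orthonormal on $[-\pi m,\pi m]^d$, which contains the support of $f_n$. Bessel's inequality gives $V_n\le(2\pi)^{-d}\int|f_n|^2$. Outside the ball $\|\omega\|\le Rh$ we have $|f_n|^2\le4|f|^2$, and the ball contributes $O(h^{2\beta+2j+d})$ by local square integrability. Thus $\int|f_n|^2\to\int|f|^2$, and $\limsup V_n\le V$. $\square$

### Proof of Theorem 3

Write $\|q\|_n^2=(2n+1)^{-1}\sum_r|q(z_r)|^2$ and $\nu=na_n$, and note that $\nu\to\infty$.

*Step 1: $\|\hat g-g\|_n=o_P(1)$.* If $q$ is bounded and vanishes at infinity, then $\|q\|_n\to0$, because the proportion of design points in any bounded interval tends to $0$. Split $g=g_0+g_1$ and $\hat g=\hat g_0+\hat g_1$ by restricting their Fourier transforms to $|\omega|\le1$ and $|\omega|>1$, respectively. Since $\Phi_g=\Phi_\Psi\Phi_\theta$ is integrable, the Riemann–Lebesgue lemma gives $\|g\|_n\to0$ and $\|g_1\|_n\to0$. Since $\Phi_\Psi$ is bounded, Assumption 3 gives $\sup|\hat g_1-g_1|=o_P(1)$.

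It remains to treat $\hat g_0$, whose Fourier transform is $\Phi_k(\tilde h\omega)\widehat\Phi_g(\omega)$ on $[-1,1]$. For $\nu\ge1$, the functions $(2\pi\nu)^{-1/2}e^{i\omega z_r}$ are orthonormal on $[-\pi\nu,\pi\nu]\supset[-1,1]$. Bessel's inequality and $|\Phi_k|\le1$ give the first of the following bounds. The second follows by splitting $\widehat\Phi_g$ into its mean and its noise part, and using orthonormality for the mean:

$$E\sum_r|\hat g_0(z_r)|^2\le\frac\nu{2\pi}\int_{-1}^1E|\widehat\Phi_g(\omega)|^2\,d\omega\le\sum_rg(z_r)^2+\frac{(2n+1)\sigma^2}{\pi\nu}.$$

Hence $E\|\hat g_0\|_n^2\to0$, and

$$\|\hat g-g\|_n\le\|\hat g_0\|_n+\|\hat g_1-g_1\|_n+\|g_1\|_n+\|g\|_n=o_P(1).$$

*Step 2: coupling.* For two laws with finite second moments, let $W$ be the infimum of $(E(X-X')^2)^{1/2}$ over all pairs $(X,X')$ with these marginals. We use the following facts from Bickel and Freedman (1981, Section 8). The infimum is attained, and $W$ is a metric. Moreover, the empirical law of an i.i.d. sample with finite second moment converges almost surely in $W$ to the underlying law.

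Let $\mu$ be the error law, $\mu_n$ the empirical law of the errors, $\bar\epsilon$ their mean, and $\hat\mu_n$ the empirical law of the centred residuals. The $r$th centred residual differs from $\epsilon_r-\bar\epsilon$ by the centred value of $(g-\hat g)(z_r)$, and centring does not increase $\|\cdot\|_n$. Pairing each residual with its error therefore gives

$$W_n:=W(\hat\mu_n,\mu)\le\|\hat g-g\|_n+|\bar\epsilon|+W(\mu_n,\mu)=o_P(1).$$

Given the data, take independent pairs $(\epsilon_r^*,\epsilon_r')$ with marginals $\hat\mu_n$ and $\mu$ that attain $W_n$. The statistic in Theorem 3 is $T_n^*=\sum_rv_r\epsilon_r^*/\sigma$, while $T_n'=\sum_rv_r\epsilon_r'/\sigma$ has the law of $T_n$. Both marginals are centred, so $E_*(T_n^*-T_n')^2=W_n^2/\sigma^2$. By Chebyshev's inequality and $F_0'\le1$, for every $\delta>0$,

$$\sup_t|P_*(T_n^*\le t)-F_0(t)|\le\sup_t|P(T_n\le t)-F_0(t)|+\delta+\frac{W_n^2}{\sigma^2\delta^2}.$$

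The first term on the right tends to $0$ by Theorem 1 and the continuity of $F_0$, and the last is $o_P(1)$. As $\delta$ is arbitrary, the theorem follows. $\square$

## References

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196–1217.

Bissantz, N. and Birke, M. (2008). Asymptotic normality and confidence intervals for inverse regression models with convolution-type operators. Technical report, SFB 475, version of July 21, 2008. Published in *J. Multivariate Anal.* **100** (2009), 2364–2375. All numbering and comparisons above refer to the report.

Eubank, R. L. (1999). *Nonparametric Regression and Spline Smoothing*, second edition. Marcel Dekker, New York.

Fan, J. (1991). Asymptotic normality for deconvolution kernel density estimators. *Sankhyā Ser. A* **53**, 97–110.

Freedman, D. A. (1981). Bootstrapping regression models. *Ann. Statist.* **9**, 1218–1228.

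Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press, New York.

Hildebrandt, T., Bissantz, N. and Dette, H. (2014). Additive inverse regression models with convolution-type operators. *Electron. J. Stat.* **8**, 1–40.

Proksch, K., Bissantz, N. and Dette, H. (2015). Confidence bands for multivariate and time dependent inverse regression models. *Bernoulli* **21**, 144–175.
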